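# A Sharp Threshold in the Number of Repeated Measures for Edge-Count Scans under Gaussian Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph-based change-point test of Han, Zhang and Song (2025) pools $\ell$ repeated measurements from each of $n$ individuals. It is calibrated by three independent Gaussian processes, a limit derived for bounded $\ell$. We determine how far $\ell$ can grow when the graph is the $k$-MST and the data follow an isotropic Gaussian random-effects model, with $k$, the dimension $d\ge2$ and the intraclass correlation $\rho$ fixed. For $\rho\ne1/3$, the Gaussian limit holds if and only if $\ell\to\infty$ and $\ell=o(\ell_n^*)$. Here $\ell_n^*=n$ for $\rho<1/3$, and $\ell_n^*=n^{2(1-\rho)/(1+\rho)}(\log n)^{-2\rho(d-2)/(1+\rho)}$ for $\rho>1/3$. Hence no polynomial growth of $\ell$ is admissible for all correlations. When $\rho>1/3$ and $\ell/\ell_n^*\to\infty$, the within-individual statistic converges to a self-normalized stable bridge, although the data are Gaussian and the graph has bounded degree. Truncating the within-individual counts extends the Gaussian limit to every diverging $\ell=o(n)$ and every $\rho\in(0,1)$, and no further.

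## 1 Introduction

Graph-based tests compare groups of observations by counting edges of a similarity graph (Friedman and Rafsky, 1979). Their change-point versions have Gaussian permutation limits that do not depend on the graph, which leads to analytic $p$-values (Chen and Zhang, 2015; Chu and Chen, 2019).

For repeated measures, Zhang et al. (2022) built one graph on all measurements and separated the edges within an individual from those between individuals. Han, Zhang and Song (2025) turned this into a change-point test with three component processes. Their limit theorem assumes that the number $\ell$ of measurements per individual is bounded and that both kinds of edges number of order $n$. For data such as wearable-device records, $\ell$ need not be small compared with $n$. It is therefore natural to ask how much of this restriction can be removed.

The conditions on the graph have been weakened considerably in related settings. Zhu and Chen (2024) treated dense simple graphs, and Chu and Chen (2023) proved tightness. The most general result we know for scans is that of Wu et al. (2026), for weighted graphs. They obtain a Gaussian limit when no eigenvalue of the doubly centered weight matrix dominates, no centered degree dominates, and the statistics being combined are not asymptotically collinear. They also give a spectral approximation that allows dominant eigenvalues, though not dominant degrees. These conditions concern the observed graph. They do not say which designs $(n,\ell)$ produce such a graph, and we know of no earlier answer to that question for diverging $\ell$.

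### 1.1 Our Contributions

We answer the question for the $k$-MST and isotropic Gaussian random effects, with $k$ and $d\ge2$ fixed.

Theorem 1 gives a necessary and sufficient condition on $\ell$ for the Gaussian limit, at every intraclass correlation $\rho\neq1/3$. The threshold does not depend on $k$, and it depends on $d$ only through a logarithm. At $\rho=1/3$ and $d\geq 3$, our necessary and sufficient conditions differ by a logarithmic factor.

Theorem 2 describes the two ways in which the limit fails for large $\ell$. For $\rho>1/3$, a few individuals dominate the variance of the within-individual statistic, and a stable law appears. For every $\rho$, the weighted between-individual statistic has a tail at least as heavy as an exponential once $\ell$ is of order $n$.

Theorem 3 shows that truncation removes the first failure, so that only the second remains.

The main work concerns the random geometry of the pooled $k$-MST. We prove a law of large numbers for edge counts that remains valid for the most extreme individuals. We also show that the between-individual degrees fluctuate enough for the orthogonalization step to be harmless.

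Section 2 sets up the problem, Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Model and Scan Statistics

Fix $d\ge2$, $k\ge1$ and $\rho\in(0,1)$, and let $\ell=\ell_n\ge2$ and $N=n\ell$. We work under the no-change model
$$
y_{uj}=a_u+\varepsilon_{uj},\qquad a_u\sim N_d(0,\rho I),\qquad \varepsilon_{uj}\sim N_d(0,(1-\rho)I), \tag{1}
$$
for $u\le n$ and $j\le\ell$, with all $a_u$ and $\varepsilon_{uj}$ independent.

The graph $G=T_1\cup\dots\cup T_k$ is the Euclidean $k$-MST of the $N$ measurements. That is, $T_i$ is the minimum spanning forest of the complete graph after $T_1,\dots,T_{i-1}$ have been removed. Let $D_{uv}$ count the edges between individuals $u\ne v$, let $D_{uu}$ count the edges within $u$, and put $D_u=\sum_{v\ne u}D_{uv}$. Write $|G_{\rm in}|=\sum_uD_{uu}$ and $|G_{\rm out}|=\sum_{u<v}D_{uv}$.

For a candidate change-point $t$, put
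$$
R_{{\rm out},1}(t)=\sum_{u<v\le t}D_{uv},\qquad R_{{\rm out},2}(t)=\sum_{t<u<v}D_{uv},\qquad R_{{\rm in},1}(t)=\sum_{u\le t}D_{uu}.
$$
The permutation distribution reorders whole individuals uniformly at random. Following Han, Zhang and Song (2025), let $Z_{{\rm out},w}$, $Z_{{\rm out},d}$ and $Z_{\rm in}$ be the statistics
$$
\frac{(n-t-1)R_{{\rm out},1}+(t-1)R_{{\rm out},2}}{n-2},\qquad R_{{\rm out},1}-R_{{\rm out},2},\qquad R_{{\rm in},1},
$$
each standardized by its permutation mean and variance. With $\varrho_n$ the permutation correlation of the last two, let
$$
\tilde Z_{\rm in}=\frac{Z_{\rm in}-\varrho_nZ_{{\rm out},d}}{(1-\varrho_n^2)^{1/2}}.
$$
A statistic that is undefined because of a zero variance is set to zero. The test maximizes $M(t)=\max\{Z_{{\rm out},w}(t),|Z_{{\rm out},d}(t)|,|\tilde Z_{\rm in}(t)|\}$ over $t/n\in[s_0,s_1]$, where $0<s_0<s_1<1$.

Let $p_a$ be the density of $N_d(a,(1-\rho)I)$ and $f$ that of $N_d(0,I)$. Completing the square gives
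$$
g(a):=\int\frac{p_a^2}{f}=(1-\rho^2)^{-d/2}\exp\Big(\frac{|a|^2}{1+\rho}\Big),\qquad E\,g(a_1)=(1-\rho)^{-d}.
$$
Put $g_u=g(a_u)$ and $\mu_u=\ell g_u/n$. These numbers govern the within-individual graph.

**Lemma 1.** *Assume (1) and $\ell\to\infty$. Let $S$ be a set of individuals, determined by $a_1,\dots,a_n$, such that $\sum_{u\in S}\mu_u\to\infty$ in probability. Then*
$$
\sum_{u\in S}D_{uu}\Big/\sum_{u\in S}\mu_u\xrightarrow{p}k .
$$
*In particular, $|G_{\rm in}|/\ell\xrightarrow{p}k(1-\rho)^{-d}$.*

The proof is in Section A.4. Lemma 1 is an analogue of the limit theorem of Henze and Penrose (1999). Here there are $n$ random densities in place of two fixed ones, and $S$ may consist of a single individual far out in the tail.

The variable $g_1$ has a regularly varying tail. Its index and the order of $\max_ug_u$ are, respectively,
$$
\kappa=\frac{1+\rho}{2\rho},\qquad m_n=\{n(\log n)^{d/2-1}\}^{1/\kappa}.
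$$
In particular, $g_1$ has finite variance exactly when $\rho<1/3$.

## 3 Asymptotics of the Scan Statistics

We say that the *Gaussian limit holds* if the finite-dimensional permutation distributions of
$$
\big\{(Z_{{\rm out},w},Z_{{\rm out},d},\tilde Z_{\rm in})([ns]):0<s<1\big\}
$$
converge weakly, in probability, to those of three independent centered Gaussian processes with covariances $r$, $\sqrt r$ and $\sqrt r$. Here $r(s,s')=s(1-s')/\{s'(1-s)\}$ for $s\le s'$. This is the limit from which Han, Zhang and Song derive their $p$-values. Throughout, $O$ and $O_P$ denote upper bounds.

### 3.1 The Range of the Gaussian Limit

Define
$$
\ell_n^*=\begin{cases}n,&\rho<1/3,\\[2pt] (n/m_n)^2=n^{\frac{2(1-\rho)}{1+\rho}}(\log n)^{-\frac{2\rho(d-2)}{1+\rho}},&\rho\ge1/3.\end{cases}
$$
For large $n$, this equals $\min\{n,(n/m_n)^2\}$.

**Theorem 1.** *Assume (1), with $d\ge2$, $k\ge1$ and $\rho\in(0,1)$ fixed.*

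1. *If $\ell\to\infty$ and $\ell/\ell_n^*\to0$, the Gaussian limit holds. The convergence also holds for the processes on $[s_0,s_1]$, so $\max_tM(t)$ converges in distribution to the corresponding maximum of three independent suprema.*
2. *If $\rho\ne1/3$ and the Gaussian limit holds, then $\ell\to\infty$ and $\ell/\ell_n^*\to0$. If $\rho=1/3$ and it holds, then $\ell\to\infty$ and $\ell/n\to0$.*

The proof is in Section A.6.

**Remark 1.** Apart from logarithms, the threshold is $n^{2/3}$ at $\rho=0.5$, $n^{1/2}$ at $\rho=0.6$ and $n^{2/19}$ at $\rho=0.9$. It comes from a comparison of two scales. Ordinary individuals contribute fluctuations of order $\sqrt\ell$ to $R_{{\rm in},1}$. The most extreme individual alone has about $\ell m_n/n$ edges. The two scales meet at $\ell=(n/m_n)^2$.

**Remark 2.** Theorem 1 does not contradict the theorem of Han, Zhang and Song, because their Condition 1 never holds in model (1) for fixed $d$. One half of that condition asks that $|G_{\rm in}|$ be of order $n$. By Lemmas 1 and A4(c), this happens only when $\ell$ is of order $n$. So in this model, collecting enough measurements to obtain that many within-individual edges destroys the Gaussian limit.

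### 3.2 Null Behavior beyond the Threshold

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of that process.

**Theorem 2.** *Assume (1), with $d\ge2$, $k\ge1$ and $\rho\in(0,1)$ fixed.*

1. *If $\rho>1/3$ and $\ell/\ell_n^*\to\infty$, then $Z_{\rm in}([ns])$ converges under (1), in finite-dimensional distributions, to*
$$
\frac{\sum_{i\ge1}\Gamma_i^{-1/\kappa}\,(I\{U_i\le s\}-s)}{\big\{s(1-s)\sum_{i\ge1}\Gamma_i^{-2/\kappa}\big\}^{1/2}} .
$$
2. *If $\liminf\ell/n>0$, then for each $s\in(0,1)$ there is $C<\infty$ such that*
$$
\liminf_{n\to\infty}P\{Z_{{\rm out},w}([ns])>b\}\ge e^{-Cb}\qquad\text{for all }b\ge1 .
$$

The proof is in Section A.6.

**Remark 3.** The limit in part 1 is a self-normalized stable bridge of index $\kappa\in(1,2)$, and it depends on neither $d$ nor $k$. Limits of this kind are known for permuted CUSUM statistics of infinite-variance data (Aue, Berkes and Horváth, 2008). Here the heavy tail is created by the pooled graph.

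**Remark 4.** The upper $\alpha$-quantile of the Gaussian limit of $\max_tM(t)$ is $O(\sqrt{\log(1/\alpha)})$ as $\alpha\to0$. In the setting of part 2, a test that uses this quantile has asymptotic size at least $\exp\{-C'\sqrt{\log(1/\alpha)}\}$ for small $\alpha$. As $\alpha\to0$, this exceeds every fixed positive power of $\alpha$.

### 3.3 A Truncated Within-Individual Statistic

Replace $R_{{\rm in},1}(t)$ by $\sum_{u\le t}\min(D_{uu},1)$. Standardize and orthogonalize as before, and leave the between-individual statistics unchanged.

**Theorem 3.** *Assume (1), with $d\ge2$, $k\ge1$ and any $\rho\in(0,1)$ fixed. The Gaussian limit holds for the truncated statistics if and only if $\ell\to\infty$ and $\ell/n\to0$.*

The proof is in Section A.6. No other choice of within-individual statistic can go beyond $\ell=o(n)$, since part 2 of Theorem 2 concerns $Z_{{\rm out},w}$ alone.

## 4 Discussion

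In model (1), a bounded number of repeated measures can be replaced by a polynomially growing one. The admissible exponent is $\min\{1,2(1-\rho)/(1+\rho)\}$, which tends to zero as $\rho\to1$. Consequently, no condition of the form $\ell=O(n^c)$ with $c>0$ can guarantee the Gaussian limit for all random-effects distributions, even with $\ell\to\infty$ and a graph of bounded degree.

The results have several limits.

- At $\rho=1/3$, a factor $(\log n)^{(d-2)/2}$ separates the two parts of Theorem 1.
- The dimension is fixed. The constant $(1-\rho)^{-d}$ in Lemma 1 indicates that the theory should not be applied to designs such as $n=100$ and $d=40$.
- We study null limits only. We make no claim about the finite-sample accuracy of skewness corrections or about the power of the truncated statistic.

## Supplementary Materials

Constants $c,C>0$ do not depend on $n$ or $\ell$ and may change from line to line. We write $\sigma^2=1-\rho$ and $(t)_r=t(t-1)\cdots(t-r+1)$. "With high probability" means with probability tending to one.

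### A.1 Permutation Limits

Let $z=(D_u)$, and let $x=(D_{uu})$ or, for the truncated statistic, $x=(\min(D_{uu},1))$. Let $V$ be the span of the centered versions of $z$ and $x$, and put
$$
h_n=\max\{\|\mathbf v\|_\infty:\mathbf v\in V,\ \|\mathbf v\|\le1\}.
$$
Define the matrix $A$ by $A_{uu}=0$ and
$$
A_{uv}=D_{uv}-\frac{D_u+D_v}{n-2}+\frac{2|G_{\rm out}|}{(n-1)(n-2)},\qquad u\ne v. \tag{2}
$$
Its rows sum to zero. We write $\mathsf P$ and $\mathsf E$ for permutation probabilities and expectations.

Part (a) of the next lemma is a variant of Theorem 1 of Wu et al. (2026), with conditions that go back to Hájek (1960) and de Jong (1987). Part (b) uses an idea of Aldous (1989). We include a proof for completeness.

**Lemma A1.** *Consider a deterministic sequence of graphs.*

(a) *If $\dim V=2$, $h_n\to0$, $A\neq0$ and $\|A\|_{\rm op}/\|A\|_F\to0$, the Gaussian limit holds.*

(b) *If the Gaussian limit holds at rational times, it holds for the processes on every $[s_0,s_1]$. Moreover, $\dim V=2$ eventually and $h_n\to0$.*

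(c) *Suppose $\mathbf 1_S^\top A\mathbf 1_S\ge\eta n\|A\|_F>0$ for some sets $S=S_n$ and a fixed $\eta>0$. Then $\liminf\mathsf P\{Z_{{\rm out},w}([ns])>b\}\ge e^{-Cb}$ for all $b\ge1$, where $C$ depends only on $\eta$ and $s$.*

*Proof.* Let $e_1,e_2$ be the Gram–Schmidt basis obtained from the centered $z$ and $x$. Let $J_t$ be the set of the first $t$ permuted individuals, and put
$$
Y(t)=\sum_{u,v\in J_t}A_{uv},\qquad L_i(t)=\sum_{u\in J_t}e_{iu}.
$$
Substituting (2) shows that the centered weighted statistic equals $Y(t)/2$. Also $R_{{\rm out},1}-R_{{\rm out},2}=\sum_{u\in J_t}D_u-|G_{\rm out}|$. So the three statistics are the standardized versions of $Y$, $L_1$ and $L_2$.

The averages $Y(t)/(t)_2$ and $L_i(t)/t$ are reverse martingales. Together with a direct variance computation, this gives, for $t\le t'$,
$$
\mathsf E\,Y(t)Y(t')=2\|A\|_F^2\frac{(t)_2(n-t')_2}{(n)_4},\qquad \mathsf E\,L_i(t)L_i(t')=\frac{t(n-t')}{(n)_2}. \tag{3}
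$$

Generate the permutation by sorting independent uniform variables $U_u$, and put $\xi_u(s)=I\{U_u\le s\}-s$. The count $t(s)=\#\{u:U_u\le s\}$ is independent of the permutation. Because the rows of $A$ and the vectors $e_i$ sum to zero,
$$
Y(t(s))=\xi(s)^\top A\xi(s),\qquad L_i(t(s))=e_i^\top\xi(s).
$$
By (3), the increments of $Y/\|A\|_F$ and $L_i$ between $t$ and $t'$ have second moment at most $C|t-t'|/n$. We may therefore replace $[ns]$ by $t(s)$, with an $L^2$ error that tends to zero uniformly over graphs.

(a) Fix finitely many times, and take a linear combination of the forms $\xi^\top A\xi/\|A\|_F$ and $e_i^\top\xi$ at these times. It is affine in each $\xi_u$. The coefficient of $\xi_u$ is affine in the other variables. Whether those are bounded or Gaussian, its third absolute moment is at most $CI_u^{3/2}$, where
$$
I_u=\sum_vA_{uv}^2/\|A\|_F^2+e_{1u}^2+e_{2u}^2.
$$
We have $\sum_uI_u=3$, and $\max_uI_u\to0$ since $\sum_vA_{uv}^2\le\|A\|_{\rm op}^2$. Lindeberg's replacement argument, as in Mossel, O'Donnell and Oleszkiewicz (2010), lets us replace the $\xi_u$ by independent Brownian bridges $B_u$. The error for a smooth test function is $O(\sum_uI_u^{3/2})=o(1)$.

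Let $\Pi$ be the projection onto $V^\perp$. The matrix $A-\Pi A\Pi$ has rank at most four, so its trace and Frobenius norm are $O(\|A\|_{\rm op})$. We may thus replace $A$ by $\Pi A\Pi$. The quadratic form is then independent of $e_1^\top B$ and $e_2^\top B$, which are independent Brownian bridges. Diagonalizing $\Pi A\Pi$ and applying Lyapunov's theorem gives the remaining Gaussian limit.

(b) Take $s_0$ and $s_1$ rational. On $[s_0,s_1]$, each process is an $L^2$-bounded reverse martingale $X$ multiplied by a deterministic factor. The factor converges uniformly to a positive continuous function.

Consider a block of length $w$ with rational endpoints, and let $X'$ be the increment of $X$ across it. By Doob's inequality, the probability that $X$ moves by more than $2\epsilon$ from its value at the right endpoint is at most $\epsilon^{-1}\mathsf E(|X'|-\epsilon)_+$. By uniform integrability, this converges to the same expression for a centered normal variable of variance $O(w)$, which is $o(w)$. Summing over blocks gives tightness with continuous limits.

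In particular, the largest jump of $L_i$ in the scan range tends to zero in probability. The individual that maximizes $|e_{iu}|$ falls in this range with probability tending to $s_1-s_0$. Hence $\|e_i\|_\infty\to0$ and $h_n\to0$. If $\dim V<2$ infinitely often, one statistic would vanish along a subsequence, which is impossible.

(c) Put $Y^\circ=\xi(s)^\top A\xi(s)/\{\sqrt2s(1-s)\|A\|_F\}$. Let $\mathsf P'$ raise the success probability of $I\{U_u\le s\}$ to $s+\theta/\sqrt n$ for each $u\in S$. Then $\mathsf E(d\mathsf P'/d\mathsf P)^2\le e^{C\theta^2}$.

Under $\mathsf P'$, the variable $Y^\circ$ has mean at least $c\theta^2$ and variance at most $C(1+\theta^2)$. Taking $\theta^2$ to be a large multiple of $b$ gives $\mathsf P'(Y^\circ>2b)\ge1/2$. By the Cauchy–Schwarz inequality, $\mathsf P(Y^\circ>2b)\ge e^{-C\theta^2}/4$. ∎

Parts (a) and (b) extend to random graphs, with all convergences in probability, by passing to almost surely convergent subsequences.

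### A.2 Geometry of the $k$-MST

The following facts are standard for $k=1$.

**Lemma A2.** *There are constants $\Delta$ and $C$, depending only on $d$ and $k$, such that the following hold for point sets with distinct interpoint distances.*

(a) *Every point is joined to its $k$ nearest neighbors.*

(b) *Every degree is at most $\Delta$. The open ball that has an edge as a diameter contains at most $2\Delta$ points. For large $N$, every $T_i$ is a spanning tree.*

(c) *Moving one point changes at most $C$ edges.*

*Proof.* (a) If $yy'\notin G$, each $T_i$ joins $y$ to $y'$ by a path of shorter edges. The first edges of these paths lead to $k$ distinct points that are closer to $y$ than $y'$ is.

(b) Suppose $T_1\cup\dots\cup T_{i-1}$ has degrees at most $\Delta_{i-1}$, and let $yy'\in T_i$. Suppose a point $y''$ is at distance less than $|y-y'|$ from both $y$ and $y'$. Then $yy''$ or $y'y''$ was used earlier, since otherwise $yy'$ would be the longest side of an available triangle. So there are at most $2\Delta_{i-1}$ such points, and they include all points in the stated ball.

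Cover $\mathbb R^d$ by $c_d$ cones with apex $y$ and angular diameter below $\pi/3$. Apply the bound just proved to the farthest $T_i$-neighbor of $y$ in each cone. This shows that the $T_i$-degree of $y$ is at most $c_d(2\Delta_{i-1}+1)$, and induction gives $\Delta$. Removing a graph of bounded degree from a large complete graph leaves it connected, which gives the last claim.

(c) It suffices to consider inserting a point $y$. Let $T_i'$ be the new forests, and suppose that the unions of the first $i-1$ old and new forests differ in $b$ edges. In the graph from which $T_i'$ is computed, discard the edges at $y$ that $T_i'$ does not use. This leaves $T_i'$ unchanged. The resulting graph differs from the one that defines $T_i$ in at most $b+\Delta$ edges. Adding or deleting one edge changes a minimum spanning forest in at most two edges. Hence $|T_i\triangle T_i'|\le2(b+\Delta)$, and induction completes the proof. ∎

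### A.3 The Random Effects

Since $|a_1|^2/(2\rho)$ has the Gamma$(d/2)$ distribution, $P(g_1>t)\sim Ct^{-\kappa}(\log t)^{d/2-1}$. Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the ordered values. Poisson convergence of extremes gives, for a constant $c_*>0$ and each $J$,
$$
(g_{(i)}/m_n)_{i\le J}\Rightarrow(c_*\Gamma_i^{-1/\kappa})_{i\le J}. \tag{4}
$$
For $q>\kappa$, Karamata's theorem gives $nE[g_1^q;\,g_1\le\epsilon m_n]/m_n^q\to C\epsilon^{q-\kappa}$. See Resnick (2007) for both facts. Consequently, for $q>\kappa$,
$$
\sum_ug_u^q=O_P(m_n^q),\qquad m_n^{-q}\sum_{i>J}g_{(i)}^q\xrightarrow{p}0\ \text{ as }n\to\infty\text{ and then }J\to\infty. \tag{5}
$$

Write $p_u=p_{a_u}$, $p_+=\sum_up_u$ and $\delta=1/\lceil\log n\rceil$. Choose
$$
\frac{4\rho}{(1+\rho)^2}<\gamma_1<1,\qquad \frac{3-\rho}2<\gamma_2<\min\{2,1/\rho\}.
$$
Both intervals are nonempty. Let $\mathcal B_i=\{y:|y|^2\le2\gamma_i\log n\}$.

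**Lemma A3.** *There are events $\mathcal E_n$, determined by the random effects and of probability tending to one, on which:*

(a) $\max_u|a_u|^2\le(2\rho+o(1))\log n$;

(b) $p_+=(1+o(1))nf$ *uniformly on $\mathcal B_2$;*

(c) *uniformly in $u$, $\int p_u^2/p_+=(1+o(1))g_u/n$ and $\int_{\mathcal B_1^c}p_u^2/p_+=o(g_u/n)$.*

*Proof.* Part (a) follows from the Gamma tail.

(b) By Bayes' formula, $p_u(y)/f(y)=q_y(a_u)/\pi(a_u)$, where $\pi$ and $q_y$ are the densities of $N_d(0,\rho I)$ and $N_d(\rho y,\rho\sigma^2I)$. Take $\gamma_3\in(\gamma_2,1/\rho)$, and consider the grid cubes of side $\delta$ that meet $\{|a|^2\le2\rho^2\gamma_3\log n\}$.

The expected number of random effects in each cube is at least $n^{1-\rho\gamma_3-o(1)}$. By Chernoff's bound, with high probability all these counts are $1+o(1)$ times their means. Both $\log\pi$ and $\log q_y$ vary by $O(\delta\sqrt{\log n})=o(1)$ on a cube, and the cubes carry $q_y$-mass $1-o(1)$. Their contribution to $\sum_uq_y(a_u)/\pi(a_u)$ is therefore $(1+o(1))n$, uniformly in $y\in\mathcal B_2$.

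Outside the cubes, $|a-\rho y|\ge c|a|$. The supremum over $y\in\mathcal B_2$ of the remaining contribution thus has expectation at most $Cn\int_{|a|>c\sqrt{\log n}}e^{-c|a|^2}da=o(n)$.

(c) The function $p_u^2/(g_uf)$ is a normal density with mean $2a_u/(1+\rho)$ and fixed covariance. By (a) and the choice of $\gamma_1$, its mass outside $\mathcal B_1$ is $o(1)$. In view of (b), it remains to bound the integral over $\mathcal B_2^c$.

Let $R$ be the radius of $\mathcal B_2$. Since $p_u\le p_+$,
$$
\frac1{g_u}\int_{\mathcal B_2^c}\frac{p_u^2}{p_+}\le n^{o(1)}\exp\Big\{-\frac{(R-|a_u|)^2}{2(1-\rho)}-\frac{|a_u|^2}{1+\rho}\Big\}\le n^{o(1)}e^{-R^2/(3-\rho)}=o(1/n).
$$
The second inequality is Cauchy–Schwarz, and the last step uses $2\gamma_2>3-\rho$. ∎

From now on, $P_a$ and $E_a$ denote conditioning on random effects that lie in $\mathcal E_n$.

### A.4 Edge Counts

**Lemma A4.**

(a) *Suppose $\ell\to\infty$. Then $E_aD_{uu}^q\le C_q(\mu_u+\mu_u^q)$ for each integer $q\ge1$ and large $n$. For any Borel set $\mathcal U$, the number of edges within $u$ whose midpoint is in $\mathcal U$ has conditional mean at most $C\ell\int_{\mathcal U}p_u^2/p_+$.*

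(b) *If $\liminf\ell/n>0$, then $\sum_{u\ne v}D_{uv}^2=O_P(\ell^2)$.*

(c) *If $\ell$ is bounded, then $E|G_{\rm in}|=O(1)$.*

*Proof.* We have $p_u(y+\zeta)+p_u(y-\zeta)\ge2p_u(y)e^{-|\zeta|^2/(2\sigma^2)}$. So a ball with center $y$ and radius $b\le1$ has $p_+$-mass at least $cb^dp_+(y)$, for every $y\in\mathbb R^d$.

Fix individuals $u$ and $v$, possibly equal, and $r$ disjoint pairs of measurements, each with one member from $u$ and one from $v$. Condition on their positions $y_i\pm\zeta_i/2$. The number of other measurements in the $i$th diametral ball is a sum of independent Bernoulli variables. For $\ell\ge4r$, its mean is at least
$$
\Lambda_i=c\,\ell p_+(y_i)(|\zeta_i|\wedge1)^d.
$$
This number is at most $2\Delta$ with probability at most $2^{2\Delta}e^{-\Lambda_i/2}$. By Lemma A2(b), all $r$ pairs are edges with conditional probability at most
$$
C\min_ie^{-\Lambda_i/2}\le C\prod_ie^{-\Lambda_i/(2r)}.
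$$
Now integrate over the positions. The probability that all $r$ pairs are edges with midpoints in $\mathcal U$ is at most $CI^r$, where
$$
I=\int_{\mathcal U}p_u(y)p_v(y)\int\exp\Big\{\frac{\langle\zeta,a_u-a_v\rangle}{2\sigma^2}-\frac{|\zeta|^2}{4\sigma^2}-c_r\ell p_+(y)(|\zeta|\wedge1)^d\Big\}d\zeta\,dy .
$$

Put $\lambda=\ell p_+(y)$. If $u=v$, the inner integral is at most $C_r/\lambda$ for every $y$. The same bound holds for $u\ne v$ when $y\in\mathcal B_2$ and $\ell\ge cn$. Indeed, in that case $\lambda\ge cn^{2-\gamma_2}$ and $|a_u-a_v|\le C\sqrt{\log n}$. The range $|\zeta|\le\delta$ contributes at most $C_r/\lambda$, and the rest contributes at most $n^Ce^{-c_r\lambda\delta^d}\le1/\lambda$.

In either case, let $X$ count the edges between $u$ and $v$ with midpoint in $\mathcal U$, and put $\theta=\ell\int_{\mathcal U}p_up_v/p_+$. The largest matching among these edges has size $\nu\ge X/(2\Delta)$. There are at most $\ell^{2r}$ choices of the $r$ pairs, so $E_a(\nu)_r\le C_r\theta^r$. It follows that
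$$
E_aX^q\le C_q(\theta+\theta^q). \tag{6}
$$
With Lemma A3(c), this proves (a).

(b) The matrix $H=(\int p_up_v/p_+)$ is positive semidefinite, has nonnegative entries and has unit row sums. Its eigenvalues therefore lie in $[0,1]$, and
$$
\sum_{u,v}H_{uv}^2\le\operatorname{tr}H=(1+o(1))\,n^{-1}\sum_ug_u=O_P(1).
$$
By (6), the squared counts of edges with midpoint in $\mathcal B_2$ sum to $O_P(n\ell+\ell^2)=O_P(\ell^2)$. Every other edge has an endpoint outside $\mathcal B_2$. The expected number of such edges is at most $\Delta Nn^{-\gamma_2+o(1)}=o(\ell)$.

(c) Repeat the argument with $r=1$ and $u=v=1$. Condition only on $a_1$, and count only the points $y_{21},\dots,y_{n1}$, which are independent with density $f$. This replaces $\ell p_+$ by $(n-1)f$. So $y_{11}y_{12}$ is an edge with probability at most $C\,Eg_1/n$. ∎

**Lemma A5.** *Suppose $\ell\to\infty$. Let $S$ be determined by the random effects, and suppose that*
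$$
\theta_S:=\ell\int_{\mathcal B_1}\Big(\sum_{u\in S}p_u\Big)^2\Big/p_+\xrightarrow{p}\infty.
$$
*Then at least $(k-o_P(1))\theta_S$ edges have both endpoints in individuals of $S$.*

*Proof of Lemmas 1 and A5.* Let $Q$ range over the grid cubes of side $\delta$ that meet $\mathcal B_1$, and put $\lambda_Q=\ell\int_Qp_+$. By Lemma A3(a), every $p_u$ is constant on every $Q$ up to a uniform factor $1+o(1)$.

*Step 1: the number of edges in a cube.* Consider the finer grid of side $\delta^3$. Let $\mathcal A$ be the event that each fine cube within distance one of $\mathcal B_1$ contains between $1-\delta$ and $1+\delta$ times its conditional expected number of measurements. These expected numbers are at least $n^{1-\gamma_1-o(1)}$. By Chernoff's bound, $P_a(\mathcal A)\to1$. This remains true, uniformly, after conditioning on the positions of any two measurements.

On $\mathcal A$, an edge that has an endpoint or its midpoint in some $Q$ has length at most $\delta^2$. Otherwise its diametral ball would contain one of these fine cubes, contrary to Lemma A2(b). So $Q$ contains $(1+o(1))\lambda_Q$ points, and only $o(\lambda_Q)$ of them have an edge that leaves $Q$.

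The restriction of $T_i$ to $Q$ is a forest. Each of its components has an edge leaving $Q$, because $T_i$ is connected. Hence $Q$ contains $(k+o(1))\lambda_Q$ edges of $G$, uniformly in $Q$.

*Step 2: the labels.* Condition on the unlabelled set of positions, on the labels of the points outside the cubes, and on the set of labels in each cube. An assignment of labels to positions then has probability proportional to the product of the corresponding densities. A transposition within a cube changes this product by a factor $1+o(1)$. Any two placements of up to four given labels are related by at most four such transpositions. So these labels are placed uniformly on distinct positions in their cubes, up to a factor $1+o(1)$.

On $\mathcal A$, two given labels in $Q$ are therefore adjacent with conditional probability $(2k+o(1))/\lambda_Q$. For two disjoint pairs of labels, the joint probability is at most $1+o(1)$ times the product.

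*Step 3: two moments.* Let $\mathcal I$ be a symmetric set of ordered pairs of distinct labels, determined by the random effects. Let $W$ count the pairs in $\mathcal I$ that are adjacent and lie in the same cube. Put
$$
\theta=\sum_{(\iota,\iota')\in\mathcal I}\sum_QP_a(y_\iota\in Q)\,P_a(y_{\iota'}\in Q)/\lambda_Q .
$$
An adjacent pair overlaps at most $4\Delta$ ordered adjacent pairs. Step 2 therefore gives
$$
E_a[W;\mathcal A]=(2k+o(1))\theta,\qquad E_a[W^2;\mathcal A]\le(2k+o(1))^2\theta^2+C\theta .
$$
So $W/\theta\to2k$ in probability when $\theta\to\infty$. Each edge is counted twice in $W$.

For Lemma A5, let $\mathcal I$ consist of all pairs of distinct labels from individuals in $S$. Then $\theta\ge(1-o(1))\theta_S$, and the claim follows.

For Lemma 1, keep only the pairs that come from a single individual. Then $\theta=(1+o(1))\sum_{u\in S}\mu_u$ by Lemma A3(c). On $\mathcal A$, a within-individual edge missed by $W$ has its midpoint outside $\mathcal B_1$ or within $\delta^2$ of the boundary of a cube. The integral of $p_u^2/p_+$ over this set is $o(g_u/n)$, by Lemma A3(c) and the near constancy of the densities on cubes. By Lemma A4(a), the number of missed edges is $o_P(\sum_{u\in S}\mu_u)$.

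The last claim of Lemma 1 follows from the law of large numbers for the $g_u$. ∎

### A.5 Degrees and Orthogonalization

Let $\tau_u=D_u+2D_{uu}$ be the sum of the degrees of the measurements of individual $u$.

**Lemma A6.** *Suppose $\ell\to\infty$. There is $c>0$ such that, with high probability, $|\tau_{2i-1}-\tau_{2i}|\ge c\sqrt\ell$ for at least $cn$ values of $i$.*

*Proof.* Call $y_{uj}$ *central* if $|a_u|\le K$ and $|y_{uj}|\le K$, where $K$ is chosen so that this has probability above $0.9$. Call it *high* if its degree is at least $3k$. The degrees sum to less than $2kN$, so at most $2N/3$ measurements are high. With high probability, at least $N/5$ measurements are therefore central and not high.

We claim that $y_{11}$ is central and high with probability at least $c$. Condition on random effects in $\mathcal E_n$ and on a central position $y_{11}=y$, and put $b=N^{-1/d}$. Take three balls of radius $b/10$ whose centers are at distance $b$ from $y$, at mutual angles $2\pi/3$. This uses $d\ge2$.

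Suppose each of these balls contains exactly $k$ measurements, and no further measurement lies within $3b$ of $y$. Then $y$ is the $k$th nearest neighbor of all $3k$ of these points, so it is high by Lemma A2(a). The four counts involved have means bounded above and below, by Lemma A3(b). Each measurement contributes to them with probability $O(1/N)$. Poisson approximation now proves the claim.

Combining the two facts, the expected number of ordered pairs of central measurements from different individuals, the first high and the second not, is at least $cN^2$. Call $(i,j)$ *active* if $y_{2i-1,j}$ and $y_{2i,j}$ are both central and have different degrees. By exchangeability, the expected number of active pairs is at least $cN$.

Replacing one individual changes the number of active pairs by $O(\ell)$, by Lemma A2(c). The Efron–Stein inequality bounds its variance by $Cn\ell^2=o(N^2)$. With high probability, at least $cn$ values of $i$ therefore have at least $c\ell$ active indices $j$.

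Now condition on the random effects, on all unordered pairs $\{y_{2i-1,j},y_{2i,j}\}$, and on the last individual if $n$ is odd. This determines the geometric graph and the active pairs. The orders within the pairs are independent. For an active pair $\{y,y'\}$, the log odds of the two orders is $\langle a_{2i-1}-a_{2i},y-y'\rangle/\sigma^2$, which is bounded.

The differences $\tau_{2i-1}-\tau_{2i}$ are thus conditionally independent. Each is a sum of $\ell$ independent terms bounded by $\Delta$, and at least $cn$ of them have variance at least $c\ell$. By the Berry–Esseen theorem, each of those exceeds $c'\sqrt\ell$ in absolute value with probability at least $1/2$, whatever its mean. The law of large numbers finishes the proof. ∎

**Lemma A7.** *Suppose $\ell\to\infty$ and $\ell/n\to0$. For either choice of $x$, $\dim V=2$ with high probability, and*
$$
h_n\le O_P(1)\Big(\sqrt{\ell/n}+\max_ux_u/\sqrt\ell\Big).
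$$

*Proof.* Let $\mathbf v=\beta_0\mathbf 1+\beta_1z+\beta_2x$. We show that, with high probability and simultaneously for all $\beta_0,\beta_1,\beta_2$,
$$
|\beta_1|\sqrt{n\ell}+|\beta_2|\sqrt\ell\le O_P(1)\,\|\mathbf v\|. \tag{7}
$$
This suffices, because a centered $\mathbf v$ satisfies $\|\mathbf v\|_\infty\le|\beta_1|\Delta\ell+|\beta_2|\max_ux_u$.

By Lemma 1, all but $O_P(\ell)=o_P(n)$ individuals have $x_u=0$ and $z_u=\tau_u$. Lemma A6 then gives $\|\mathbf v\|^2\ge c\beta_1^2n\ell$. This bounds the first term in (7).

For the second term, the Efron–Stein inequality and Lemma A2(c) give $E_a\|z-E_az\|^2\le CN$. Put $b_u=\beta_0+\beta_1E_az_u$. By the bound just proved,
$$
\|b+\beta_2x\|\le\|\mathbf v\|+|\beta_1|\,O_P(\sqrt{n\ell})\le O_P(1)\|\mathbf v\| .
$$

Order the individuals by $E_az_u$. Let $S$ consist of those in the middle half of this order that also satisfy $|a_u|\le K$. With high probability $|S|\ge n/4$, and on $S$ we have $\ell/n\le\mu_u\le C\ell/n$. Lemma 1 gives $\sum_{u\in S}D_{uu}\ge c\ell$ with high probability, and Lemma A4(a) gives $\sum_{u\in S}D_{uu}^2=O_P(\ell)$. By Cauchy–Schwarz, the number $n_S$ of $u\in S$ with $x_u\ge1$ satisfies $\ell/n_S=O_P(1)$.

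There are now two cases.

- If $|b_u|\le|\beta_2|/2$ for all $u\in S$, then $\|b+\beta_2x\|^2\ge\beta_2^2n_S/4$.
- Otherwise, since $b_u$ is monotone along the order, $|b_u|>|\beta_2|/2$ throughout the top quarter or throughout the bottom quarter. All but $o_P(n)$ of these individuals have $x_u=0$. So $\|b+\beta_2x\|^2\ge c\beta_2^2n\geq c\beta_2^2\ell$.

In both cases (7) follows. ∎

### A.6 Proofs of the Theorems

Since $D_u\le\Delta\ell$, the centering terms in (2) satisfy
$$
|A_{uv}-D_{uv}|\le C_0\ell/n\quad(u\ne v),\qquad C_0=C_0(d,k). \tag{8}
$$
Put $\mu^*=\ell m_n/n$. When $\ell\to\infty$, Lemma A4(a) and (5) give, for each integer $q>\kappa$,
$$
\sum_uD_{uu}^q=O_P\big(\ell+(\mu^*)^q\big). \tag{9}
$$

**Proof of Theorem 2, part 1.** Here $\kappa<2$, $\ell/(\mu^*)^2=\ell_n^*/\ell\to0$ and $\mu^*\to\infty$. Let $\hat x_i$ be the value of $D_{uu}/(k\mu^*)$ for the individual with the $i$th largest $g_u$. Lemma 1, applied to single individuals, and (4) give
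$$
(\hat x_i)_{i\le J}\Rightarrow(c_*\Gamma_i^{-1/\kappa})_{i\le J}.
$$
By Lemma A4(a),
$$
E_a\sum_{i>J}\hat x_i^2\le\frac{C\ell}{(\mu^*)^2}\cdot\frac1n\sum_ug_u+\frac C{m_n^2}\sum_{i>J}g_{(i)}^2 .
$$
By (5), the right side tends to zero in probability as $n\to\infty$ and then $J\to\infty$. Centering has a negligible effect on $\|\hat x\|^2$, because $n^{-1}(\sum_i\hat x_i)^2=O_P(\ell_n^*/n)=o_P(1)$.

Let $t_i$ be the time index of the $i$th ranked individual. Under (1), $(t_i)$ is a uniform permutation independent of $\hat x$, and
$$
Z_{\rm in}(t)=\frac{\sum_i\hat x_i\,(I\{t_i\le t\}-t/n)}{\big[\frac{t(n-t)}{n(n-1)}\{\sum_i\hat x_i^2-n^{-1}(\sum_i\hat x_i)^2\}\big]^{1/2}} .
$$
Given $\hat x$, the terms with $i>J$ in the numerator have mean zero, and their sum has variance at most $\sum_{i>J}\hat x_i^2$. Also $(t_i/n)_{i\le J}\Rightarrow(U_i)_{i\le J}$. Let $n\to\infty$ and then $J\to\infty$. The limiting series converges because $\sum_i\Gamma_i^{-2/\kappa}<\infty$ almost surely. ∎

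**Proof of Theorem 2, part 2.** By Lemma A4(b) and (8), $\|A\|_F=O_P(\ell)$.

Fix $a^\circ\in\mathbb R^d$. Let $S=\{u:|a_u-a^\circ|\le1\}$, and let $g_0$ be the minimum of $g$ over this ball. Then $|S|/n$ converges in probability to a positive constant. For $u,v\in S$,
$$
\int\frac{p_up_v}f=g\Big(\frac{a_u+a_v}2\Big)e^{-|a_u-a_v|^2/(4\sigma^2)}\ge g_0e^{-1/\sigma^2},
$$
and a fraction $1-o(1)$ of this integral comes from $\mathcal B_1$. Lemma A3(b), Lemma A5 and (8) give
$$
\mathbf 1_S^\top A\mathbf 1_S\ge\big\{2kg_0e^{-1/\sigma^2}-C_0-o_P(1)\big\}\frac{\ell|S|^2}n-2|G_{\rm in}| .
$$
Choose $|a^\circ|$ so large that $2kg_0e^{-1/\sigma^2}>C_0$. Since $|G_{\rm in}|=O_P(\ell)$, the right side is at least $cn\ell$ with high probability.

So for some $\eta>0$, the hypothesis of Lemma A1(c) holds with probability at least $1/2$ for large $n$. The bound in that lemma is uniform over such graphs. Under (1), the distribution of $Z_{{\rm out},w}([ns])$ is the average of its permutation distributions. The claim follows after increasing $C$. ∎

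**Proof of sufficiency in Theorems 1 and 3.** In both theorems $\ell\to\infty$ and $\ell=o(n)$. By Lemma 1,
$$
\sum_{u\ne v}D_{uv}^2\ge2|G_{\rm out}|=2k(N-1)-O_P(\ell).
$$
Together with (8), this gives $\|A\|_F\ge c\sqrt{n\ell}$ with high probability. Bounding the absolute row sums gives $\|A\|_{\rm op}\le C\ell$. Hence $\|A\|_{\rm op}/\|A\|_F\to0$ in probability.

For the truncated statistic, $\max_ux_u\le1$, so $h_n\to0$ in probability by Lemma A7.

For the original statistic, take $q>\max(\kappa,2)$ in (9). Then
$$
\max_uD_{uu}/\sqrt\ell=O_P\big(\ell^{1/q-1/2}+\sqrt\ell\,m_n/n\big),
$$
which tends to zero in probability when $\ell=o(\ell_n^*)$. Lemma A7 again gives $h_n\to0$ in probability. Lemma A1(a) and (b) complete the proof. ∎

**Proof of necessity in Theorems 1 and 3.** If the stated condition fails, one of the following three cases holds along a subsequence.

*Case 1: $\ell$ is bounded.* By Lemma A4(c), $x$ has $O_P(1)$ nonzero entries. If $x=0$, then $\dim V<2$. If $x$ has $j\ge1$ nonzero entries, then $h_n\ge(1-j/n)/\sqrt j$. So the conclusion of Lemma A1(b) fails, and the Gaussian limit cannot hold.

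*Case 2: $\ell\ge cn$.* The Gaussian limit would give $P\{Z_{{\rm out},w}([n/2])>b\}\to1-\Phi(b)$. For large $b$, this contradicts part 2 of Theorem 2.

*Case 3: $\rho>1/3$, $x=(D_{uu})$ and $\ell\ge c\ell_n^*$.* Then $\mu^*\ge c\sqrt\ell\to\infty$. Since $\kappa<2$, (9) gives $\|x\|=O_P(\mu^*)$. By Lemma 1 and (4), the entry of $x/\mu^*$ at the individual with the largest $g_u$ converges in distribution to a positive random variable. The average entry of $x$ is $O_P(\ell/n)=o_P(\mu^*)$. Hence $1/h_n=O_P(1)$, and Lemma A1(b) again rules out the Gaussian limit. ∎

## References

Aldous, D. (1989). Stopping times and tightness. II. *Annals of Probability* 17, 586–595.

Aue, A., Berkes, I. and Horváth, L. (2008). Selection from a stable box. *Bernoulli* 14, 125–139.

Chen, H. and Zhang, N. (2015). Graph-based change-point detection. *Annals of Statistics* 43, 139–176.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. *Annals of Statistics* 47, 382–414.

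Chu, L. and Chen, H. (2023). On the tightness of graph-based statistics. arXiv:2303.00136.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Annals of Statistics* 7, 697–717.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5, 361–374.

Han, S., Zhang, J. and Song, H. (2025). Change-point detection with multivariate repeated measures. arXiv:2511.18432.

Henze, N. and Penrose, M. D. (1999). On the multivariate runs test. *Annals of Statistics* 27, 290–298.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171, 295–341.

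Resnick, S. I. (2007). *Heavy-Tail Phenomena*. Springer.

Wu, C., Cai, Z., Chen, H. and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

Zhang, J., Merikangas, K. R., Li, H. and Shou, H. (2022). Two-sample tests for multivariate repeated measurements of histogram objects with applications to wearable device data. *Annals of Applied Statistics* 16. arXiv:2106.12768.

Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. *Bernoulli* 30. arXiv:2108.07446.
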